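# Second-Order Consistencies on a Given Constraint Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Lecoutre, Cardon and Vion proved that, on binary constraint networks, dual consistency (DC) is equivalent to path consistency (PC), while conservative dual consistency (CDC) is strictly stronger than partial and conservative path consistency (PPC and CPC). We determine exactly the graphs on which these separations occur. We consider binary networks with arbitrary relations on a connected constraint graph, and measure filtering by what is removed from the domains and the existing constraints. We compare the minimal network and the strong variants of CPC, PPC, CDC, DC, 2-singleton arc consistency and its conservative restriction. For every ordered pair of these seven filterings, we characterize the graphs on which the first always removes everything that the second removes.

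In particular, PPC matches CDC if and only if every block of the graph is complete or is glued from cycles along edges. On every other graph, three values per domain suffice to separate them, whereas two never do. CDC matches PC if and only if every block is a complete graph minus a matching, or is glued along edges from cycles and graphs $K_{2,m}$. Every separation comes from an induced minor with at most six vertices.

## 1. Introduction

A constraint network (CN) can often be simplified before search by discarding values, and pairs of values, that belong to no solution. The classical tool for pairs is *path consistency* (PC, Montanari, 1974). Since PC adds constraints, several *conservative* substitutes have been proposed that filter existing constraints only. They include *conservative path consistency* (CPC, Debruyne, 1999), *partial path consistency* (PPC, Bliek & Sam-Haroud, 1999) and *conservative dual consistency* (CDC, Lecoutre, Cardon, & Vion, 2007). The last restricts *dual consistency* (DC), whose idea goes back to McGregor (1979).

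Lecoutre, Cardon and Vion (2011), henceforth LCV, ordered these consistencies together with *2-singleton arc consistency* (2SAC) and its conservative restriction C2SAC. Their central result for binary CNs is that DC equals PC while CDC is strictly stronger than PPC and CPC. Each strict inequality is established by a small example. This does not tell a user whether the more expensive consistency can remove anything more on the constraint graph at hand.

Some partial answers are known. Bliek and Sam-Haroud (1999) showed that CPC and PPC agree on triangulated graphs, and that they prune as much as PC there if the constraints are convex. Strong PC is complete on graphs of treewidth two (Montanari, 1974; Freuder, 1985). The structural limits of $k$-consistency were determined by Atserias, Bulatov and Dalmau (2007), and those of consistency between views by Greco and Scarcello (2012). Woodward, Karakashian, Choueiry and Bessiere (2012) compared strong CDC with neighborhood inverse consistencies, and Woodward, Choueiry and Bessiere (2017) used cycle bases to localize singleton tests. We know of no characterization of the graphs on which CDC or C2SAC coincides with another of these consistencies.

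In this paper, we give the complete comparison for every connected graph (Theorem 1). It covers binary CNs with arbitrary relations, all the strong second-order consistencies of LCV, and the minimal network. For CDC and PPC we also obtain the exact threshold on the domain size, and we show that the gap is always total: wherever the two differ, CDC refutes some network that PPC leaves untouched. The triangulated case and the comparison of PC with the minimal network are known, and are included to complete the picture.

Section 2 provides background on networks and graphs. Section 3 describes the consistencies on a fixed graph and develops our constructions. Section 4 establishes the relationships, and Section 5 concludes.

## 2. Technical Background

### 2.1 Constraint Networks

Throughout, $G$ is a finite, simple, connected graph with at least two vertices. A *CN on $G$* has a finite domain $D_x$ for each vertex (variable) $x$ and a relation $R_{xy}\subseteq D_x\times D_y$ for each edge $xy$. A relation may be the full product, as permitted by LCV (footnote 1). The members of $R_{xy}$ are *allowed pairs*, and the two values of an allowed pair *support* each other.

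A *box* is a family of nonempty sets $B_x\subseteq D_x$ such that, for each edge $xy$, every value of $B_x$ has a support in $B_y$ and conversely. Solutions are boxes, and unions of boxes are boxes. A CN with nonempty domains is *arc-consistent* (AC) iff its domains form a box. Enforcing AC after assigning $x=a$ returns the largest box with $B_x=\{a\}$, or fails if there is none. If the variables with $|B_x|>1$ induce a forest, every value of the box $B$ lies in a solution (Freuder, 1982).

A *lift* of a walk is a sequence of values of its variables in which consecutive values are allowed. A variable visited twice may receive different values. In an AC network, a lift of a subwalk extends to the whole walk. A CN is *minimal* if its domains are nonempty and every value and every allowed pair lies in a solution.

### 2.2 Graphs

A *block* is a maximal 2-connected subgraph or a bridge. An *induced minor* is obtained by deleting vertices and contracting edges. A graph is *nearly complete* if it is a complete graph minus a (possibly empty) matching. We use the following graphs:

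- $W_4$ is the wheel with four spokes;
- $K_4^s$ is $K_4$ with one edge subdivided once;
- $\Theta$ consists of three internally disjoint paths of lengths 2, 2, 3 with the same ends;
- $H^+$ denotes any graph obtained from $H$ by adding a vertex adjacent to exactly the two ends of an edge.

**Definition 1** (Pieces). *A graph is* prime *if it is 2-connected and remains connected when the two ends of any edge are deleted. A* piece *of $G$ is a maximal prime induced subgraph. We write*

- *$G\in\mathcal R$ if every piece is a cycle;*
- *$G\in\mathcal S$ if every piece is a cycle or some $K_{2,m}$;*
- *$G\in\mathcal T$ if every piece is a cycle, some $K_{2,m}$, or $K_4$.*

Equivalently, these graphs are built from single edges and the listed graphs by gluing along vertices and edges. Two vertices are *linked* if they are nonadjacent and joined by three internally disjoint paths. The next lemma is a form of a theorem of Jamison and Mulder (2000); see also Crenshaw and Oxley (2023).

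**Lemma 1.** *A prime graph $H$ without linked vertices is a cycle or is complete.*

*Proof.* If $H$ is not complete, Menger's theorem and primeness give a cutset of two nonadjacent vertices. Shortest paths between them through two components form an induced cycle $Z$ of length at least four. By primeness, a component of $H-Z$ would have two nonadjacent neighbors on $Z$, and these would be linked. So $H=Z$. □

**Lemma 2.** *If $H$ is a piece of a 2-connected graph $F\ne H$, then some $H^+$ is an induced minor of $F$.*

*Proof.* As $F$ is not prime, the ends of some edge $pq$ separate it. Since $H$ is prime, $H-\{p,q\}$ lies in one component $K$ of $F-\{p,q\}$. The subgraph $F'$ induced by $K\cup\{p,q\}$ is 2-connected and has $H$ as a piece. If $F'=H$, contract another component to a vertex and delete the remaining ones. Otherwise apply induction to $F'$. □

**Definition 2** (Obstruction). *An* obstruction *is a six-vertex graph of one of three types.*

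1. *It is prime, and its vertices are those of an edge $xy$ and a (not necessarily induced) cycle $vpwq$, with $v$ adjacent to neither $x$ nor $w$.*
2. *It consists of two disjoint edges and two nonadjacent vertices joined to all four of their ends.*
3. *It is $H^+$ with $H\in\{K_4^s,W_4,K_5-e,K_5\}$.*

**Lemma 3.** *Let $H$ be prime, and not a cycle, a $K_{2,m}$, $K_4^s$ or a nearly complete graph. Then $H$ has an obstruction as an induced minor. If $H$ has no $K_4$ minor, this obstruction can be taken to be $\Theta$.*

*Proof.* Let $v,w$ be linked. We first find an obstruction when some other vertex is not adjacent to both.

Suppose that there are three internally disjoint induced $v$–$w$ paths, one of length at least three. Delete all other vertices and contract the paths to $vyxw$, $vpw$ and $vqw$. The result has $\Theta$ as a spanning subgraph. The only two-vertex cutsets of $\Theta$ are $\{v,w\}$, $\{v,x\}$ and $\{y,w\}$, and these pairs remain nonadjacent. So the result is an obstruction of type 1. Any edge outside $\Theta$ joins the interiors of two paths and creates a $K_4$ minor.

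Otherwise the set $C$ of common neighbors of $v,w$ has at least three elements, and every $v$–$w$ path meets $C$. Let $L$ be a component of $H-(C\cup\{v,w\})$. By symmetry, assume that $L$ has no neighbor $v$. By primeness, it has two neighbors $p,q\in C$. Contract $L$ to a vertex $x$, and keep only $x,v,w,p,q$ and a third vertex $s\in C$. The result contains $K_{3,3}-xs$ as a spanning subgraph. This is a subdivision of $K_4$ whose only two-vertex cutsets are $\{v,w\}$ and $\{p,q\}$. If the result is prime, it has type 1, with edge $xp$ and cycle $vqws$. If not, $pq$ is an edge and $x$ is adjacent only to $p,q$. The other five vertices then induce $K_4^s$, $W_4$ or $K_5-e$, which gives type 3.

We may now assume that any two linked vertices are adjacent to all other vertices. By Lemma 1, there is a linked pair $v,w$. Put $F=H-\{v,w\}$. If $F$ were edgeless, $H$ would be a $K_{2,m}$. If $F$ were connected, all its nonadjacent pairs would be linked in $H$, so $H$ would be nearly complete. Hence $F$ has an edge $pq$ and a vertex $u$ in another component. In particular $H$ contains $K_4^s$, and so has a $K_4$ minor.

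Since $H\neq K_4^s$, the graph $F$ has a fourth vertex $z$. The graph induced by $v,w,p,q,u,z$ is prime, because it contains a spanning $K_{2,4}$ whose only two-vertex cutset is $\{v,w\}$. It has type 2 if $uz$ is an edge. Otherwise it has type 1, with edge $pq$ and cycle $uvzw$. □

## 3. Second-Order Consistencies on a Fixed Graph

### 3.1 Reduced Networks

The prefix s means that AC is also enforced. On binary CNs, strong PC and strong 3-consistency equal sDC, and strong conservative 3-consistency equals sCPC (LCV, Section 4). Six strong consistencies therefore remain. Each has a closure, which is the greatest consistent network below the given one (LCV, Proposition 5). We add the filtering Min, which retains exactly the values and pairs occurring in solutions.

A CN with nonempty domains is *$\phi$-reduced* if enforcing $\phi$ removes no value and no allowed pair on an edge of $G$. Thus Min-reduced means minimal. A *completion* of a CN is a CN on the complete graph with the same domains and the same relations on the edges of $G$. By the definitions of LCV, an AC network is:

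- *sCPC-reduced* iff every allowed pair on an edge $xy$ has a common support on each common neighbor of $x$ and $y$;
- *sPPC-reduced* iff, for every allowed pair $(a,b)$ on an edge $xy$, every walk from $x$ to $y$ has a lift from $a$ to $b$;
- *sCDC-reduced* iff, for every such pair, taken in either order, some box has $B_x=\{a\}$ and $b\in B_y$;
- *sC2SAC-reduced* iff, for every such pair, some box has $B_x=\{a\}$ and $B_y=\{b\}$;
- *sDC-reduced* iff some completion is sCDC-reduced;
- *s2SAC-reduced* iff some completion is sC2SAC-reduced.

For the last two items, the closure supplies a completion, and any such completion lies below the closure. All seven properties pass to connected induced subgraphs.

In an sPPC-reduced network, every closed walk at $x$ has a lift from $a$ to $a$, for each $a\in D_x$. Indeed, choose a support of $a$ on the penultimate variable and lift the walk up to it.

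On a complete graph, sCPC, sPPC and sCDC coincide (LCV, Theorem 2 and Proposition 8). We call a completion with these properties a *PC completion*. Values that form an allowed pair in it are *compatible*. Every compatible pair *extends* to each third variable, meaning that this variable has a value compatible with both.

**Definition 3** (Comparison on a Graph). *We write $\psi\succeq_G\phi$ if every $\psi$-reduced CN on $G$ is $\phi$-reduced.*

The part of the $\phi$-closure that lies on $G$ is the greatest $\phi$-reduced subnetwork on $G$, or is empty if there is none. Hence $\psi\succeq_G\phi$ says that, on every CN on $G$, enforcing $\psi$ removes from the domains and existing constraints everything that $\phi$ removes. The results of LCV, with the soundness of these filterings, give on every graph

$$\text{Min}\succeq \text{s2SAC}\succeq \{\text{sDC},\ \text{sC2SAC}\}\succeq \text{sCDC}\succeq \text{sPPC}\succeq \text{sCPC}.\tag{1}$$

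### 3.2 Changing the Graph

**Lemma 4.** *Let $H$ be a connected induced minor of $G$ with at least two vertices, and let $P$ be an AC network on $H$. There is a CN $P'$ on $G$, with the same maximum domain size, whose boxes correspond bijectively to those of $P$, with the following property. If $P$ is $\phi$-reduced then so is $P'$, and the converse holds for $\phi\ne$ sCPC. Consequently, $\psi\succeq_G\phi$ implies $\psi\succeq_H\phi$.*

*Proof.* Represent the vertices of $H$ by disjoint connected *branch sets* of $G$, adjacent exactly when the vertices are. Give each member of a branch set the corresponding domain. Put equality on edges inside a branch set, and copy the relations of $P$ on edges between branch sets. Give the other variables singleton domains and full relations.

A box of $P'$ is constant on branch sets, so boxes correspond, and so do solutions. An allowed pair of $P'$ either copies one of $P$ or involves at most one value of $P$. In an sCDC-reduced network, every value is a singleton of some box. This settles Min, sCDC and sC2SAC.

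A walk through a variable outside the branch sets can be lifted between any end values, by AC. Any other walk between adjacent variables projects to a walk of $H$ with adjacent or equal ends, and their lifts correspond. Conversely, every walk between the ends of an edge of $H$ is such a projection. This settles sPPC. The same argument applied to triangles gives the forward implication for sCPC.

For sDC and s2SAC, applying the construction to a completion of $P$ and the two complete graphs gives a suitable completion of $P'$. Conversely, in a PC completion of $P'$, any two variables of a branch set are related by equality. The relation between two branch sets is therefore independent of the representatives. Keeping one representative of each gives the required completion of $P$.

The last assertion follows, being trivial for $\phi=$ sCPC by (1). □

**Lemma 5.** *Let $P$ be an AC network on $G$.*

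*(a) If $G$ is the union of two connected induced subgraphs that meet in a vertex or an edge, and $P$ is minimal on both, then $P$ is minimal. In particular, $P$ is minimal if it is minimal on every piece.*

*(b) For $\phi\in\{\text{sCDC},\text{sDC},\text{s2SAC}\}$, if $P$ is $\phi$-reduced on every block, then it is $\phi$-reduced.*

*Proof.* (a) A solution on one side gives a value or allowed pair on the intersection, which extends to the other side. Repeated splitting along separating vertices and edges ends with single edges and prime induced subgraphs. Each of the latter lies in a piece.

(b) By induction, it suffices to join two $\phi$-reduced sides that share one variable $z$. For sCDC, extend a box $B$ on one side by the union, over $c\in B_z$, of the largest boxes on the other side whose set at $z$ is $\{c\}$.

For sDC and s2SAC, take suitable completions of both sides. Allow a pair across the two sides iff it has a common support on $z$. Boxes of the two completions that agree at $z$ then form a box of the whole. Pairs within one side are handled by the extension above.

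Let $(a,b)$ be a cross pair with common support $c$. For sDC, take a box on the side of $a$ in which $a$ is a singleton and $c$ occurs. Its extension contains $b$, and the other order is symmetric. For s2SAC, join a box fixing $a,c$ to a box fixing $c,b$. □

### 3.3 Padded Networks

Our finer separations use networks in which only one allowed pair is in doubt.

**Definition 4** (Padding). *Take a CN on a prime graph $H$, called the* seed*, and an allowed pair $t$. Assume that every value occurs in an allowed pair other than $t$. For each allowed pair $\tau\ne t$ of the seed, add a new value to each variable not involved in $\tau$. These values and $\tau$ form an assignment $s_\tau$, and we allow all its pairs on the edges of $H$. Values of the seed are called* old*.*

In the padded network, every value and every allowed pair other than $t$ lies in a solution $s_\tau$. No pair of old values has been added.

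**Lemma 6.** *In a padded network:*

*(a) a box containing a new value of $s_\tau$ contains all of $s_\tau$;*

*(b) in a PC completion, a value is old if it is compatible with both values of $t$, or with old values of two nonadjacent variables, or with old values of three distinct variables.*

*Proof.* Let $f$ be a new value of $s_\tau$, and let $p,q$ be the variables of $\tau$. The graph $H-\{p,q\}$ is connected and contains a neighbor of each of $p,q$. So every variable is reached from that of $f$ by a path that avoids $p,q$ except possibly at its end. Along this path, each value of $s_\tau$ has a unique support on the next variable, namely the value of $s_\tau$. This proves (a).

In a PC completion, compatible pairs lift along every path, so $f$ is compatible only with values of $s_\tau$. The only old ones are the two values of $\tau$. They lie on adjacent variables and do not form $t$. □

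Let $xy$ and $g$ be disjoint edges of a prime graph $H$. The *twisted network* $\mathrm{Tw}(H,xy,g)$ is obtained by padding the following seed. The variables $x,y$ have domain $\{0\}$, and $t$ is their unique pair. All other domains are $\{0,1\}$. Edges meeting $x$ or $y$ carry full relations, $g$ carries disequality, and all other edges carry equality. This is the usual parity obstruction (Tseitin, 1968): old values cannot satisfy a cycle through $g$ that avoids $x,y$. The seed is a box fixing $t$, so the twisted network is sC2SAC-reduced.

We also use the hidden-variable encoding (Rossi, Petrie, & Dhar, 1990). To add a *pair variable* $r$ on an edge $pq$, put $D_r=R_{pq}$ and let $r=(b,c)$ be allowed only with $p=b$ and $q=c$. Every box extends by $B_r=R_{pq}\cap(B_p\times B_q)$, and so does every solution. Thus, if $P$ is padded and $t$ is not on $pq$, adding $r$ preserves being sCDC-reduced and being sC2SAC-reduced. In a PC completion, a value compatible with $r=(b,c)$ is equal to or compatible with each of $p=b$ and $q=c$.

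## 4. Relationships between Second-Order Consistencies

We first give conditions under which a consistency computes the minimal network. We then treat the conservative forms of PC, dual consistency, and 2SAC in turn.

### 4.1 Results on Minimal Networks

**Proposition 1.** *We have $\phi\succeq_G\mathrm{Min}$ in each of the following cases:*

*(a) $\phi=$ sCPC and every piece is a triangle;*

*(b) $\phi=$ sPPC and $G\in\mathcal R$;*

*(c) $\phi=$ sCDC and $G\in\mathcal S$;*

*(d) $\phi=$ sC2SAC and $G\in\mathcal T$;*

*(e) $\phi=$ sDC and $G$ has no $K_4$ minor;*

*(f) $\phi=$ s2SAC and $G$ has no $W_4$ minor.*

*Proof.* For (a)–(d), Lemma 5(a) and (1) reduce the claim to four cases. On a triangle, sCPC is minimality. On a cycle, sPPC lifts the path complementary to a given edge. In $K_{2,m}$, every edge has an end whose deletion leaves a tree, so the box supplied by sCDC yields a solution through the given pair. In $K_4$, deleting both ends of an edge leaves a tree, and sC2SAC applies likewise.

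For (e) and (f) we use a standard decomposition. Every 3-connected graph has a $K_4$ minor, and a $W_4$ minor if it has at least five vertices (Tutte, 1961). Put $k=3$ in (e) and $k=4$ in (f). We claim that $G$ is a spanning subgraph of a graph $G^*$ glued along vertices and edges from complete graphs with at most $k$ vertices.

This is clear if $G$ has at most $k$ vertices. Otherwise $G$ is not 3-connected. Split it at a cut vertex if there is one. If there is none, split it at a cutset $\{p,q\}$ and add the edge $pq$ to both sides. Both sides are minors of $G$, and induction proves the claim.

A completion witnessing that a CN is $\phi$-reduced is minimal on every set of at most $k$ variables, by the cases above. Its restriction to $G^*$ is therefore minimal by Lemma 5(a), and so is the original CN. □

### 4.2 Results on Conservative Forms of Path Consistency

The sufficiency in the next proposition is due to Bliek and Sam-Haroud (1999). We include a proof that covers walks with repeated variables.

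**Proposition 2.** *$\text{sCPC}\succeq_G\text{sPPC}$ iff $G$ is triangulated.*

*Proof.* Let $G$ be triangulated and $P$ sCPC-reduced. We prove by induction on $k$ that a walk $v_0\dots v_k$ lifts between given end values, provided that they form an allowed pair or are the same value of the same variable. The case $k\le1$ is trivial. For a closed walk, choose a support on $v_{k-1}$ and use induction.

Otherwise, suppose that $v_i,v_j$ are equal or adjacent, with $j-i\ge2$ and $(i,j)\ne(0,k)$. Lift the walk shortened between $v_i$ and $v_j$, and then lift $v_i\dots v_j$. If no such indices exist, the walk and the edge $v_kv_0$ form an induced cycle. Then $k=2$ and sCPC applies.

A graph that is not triangulated has $C_4$ as an induced minor. Three Boolean equalities and one disequality on $C_4$ give an sCPC-reduced network that is not sPPC-reduced. Apply Lemma 4. □

**Proposition 3.** *If every block of $G$ is complete or in $\mathcal R$, then $\text{sPPC}\succeq_G\text{sCDC}$. On every other graph there are two sPPC-reduced CNs such that:*

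*(a) the first has at most three values per domain and is not sCDC-reduced;*

*(b) the second has at most six values per domain, and sCDC wipes it out.*

*Proof.* The two consistencies agree on a complete block, and on a block in $\mathcal R$ by Proposition 1(b). Lemma 5(b) gives the first assertion.

Suppose that the condition fails. If $G$ has no linked vertices, Lemma 1 shows that some block has a complete piece with at least four vertices and is not equal to it. By Lemma 2, $K_4^+$ is then an induced minor. By Lemma 4, it suffices to treat the following two cases.

*Case 1: $G$ has linked vertices $u,v$.* Deleting the vertices off three paths between them and contracting the interiors gives an induced minor on $u,v,x_1,x_2,x_3$. Each $x_i$ is adjacent to the nonadjacent vertices $u,v$, and the edges among the $x_i$ are arbitrary.

For (a), let $s_k$, $k=1,2,3$, be the assignment with $u=v=k$, $x_k=1$ and $x_i=0$ for $i\neq k$. Allow the pairs of these assignments and one more pair, $t=(u{=}1,x_1{=}0)$. Only $t$ needs checking for sPPC. A walk from $u$ to $x_1$ first visits some $x_j$, and $(u{=}1,x_j{=}0)$ is allowed. From there follow $s_k$ with $k\in\{2,3\}\setminus\{j\}$, which ends at $x_1=0$. However, a box with $B_u=\{1\}$ has $B_{x_2}=B_{x_3}=\{0\}$, hence $B_v=\{1\}$ and $B_{x_1}=\{1\}$. So $t$ violates CDC.

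For (b), let $u$ and $v$ range over the vectors of $\{0,1\}^3$ of even and odd weight, respectively. Require $x_i$ to equal the $i$th coordinate of both, and put full relations between adjacent $x_i$. A walk meeting two different $x_i$ contains a subwalk $x_ix_j$, $x_iux_j$ or $x_ivx_j$ with $i\neq j$. This subwalk realizes all four pairs of end values, so the whole walk lifts between any end values. Every other walk stays in a path $ux_iv$, on which the CN is minimal. So the CN is sPPC-reduced. By parity, no box has a singleton at $u$, and sCDC wipes it out.

*Case 2: the induced minor is $K_4^+$.* Let the clique be $\{p,q,x,y\}$, with $r$ adjacent to $p,q$. This graph is triangulated, so it suffices to check sCPC.

For (a), allow the pairs of the four assignments

$$(r,p,q,x,y)=(0,1,0,0,0),\ (1,2,0,1,1),\ (2,0,1,1,2),\ (2,0,1,2,0),$$

together with $(r{=}0,p{=}0)$ and $(p{=}0,q{=}0)$. The first extra pair has the common support $q=0$. The second has the common supports $r=0$, $x=1$ and $y=0$. So the CN is sCPC-reduced.

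A box with $B_r=\{0\}$ has $B_q=\{0\}$ and $B_p,B_x,B_y\subseteq\{0,1\}$. Within these sets, $p=0$ needs the support $x=1$, which needs $y=1$, which has no support on $p$. So $(r{=}0,p{=}0)$ violates CDC.

For (b), take the 3-coloring network of $K_4$ and let $r$ be a pair variable on $pq$. This CN is sCPC-reduced. Fixing $r$ fixes two colors and leaves the same single color for $x$ and $y$. So no box has a singleton at $r$. □

The bound in (a) is optimal.

**Proposition 4.** *On every graph, an sPPC-reduced CN with at most two values per domain is sCDC-reduced.*

*Proof.* Fix $a\in D_x$. For a walk $W$ from $x$ to $z$, let $E_W\subseteq D_z$ be the set of end values of its lifts starting at $a$. Let $B_z$ be the intersection of all these sets. Any two of them meet, since one walk followed by the reverse of the other lifts from $a$ to $a$. As $|D_z|\le2$, it follows that $B_z\ne\emptyset$. Moreover $B_x=\{a\}$, and every support of $a$ belongs to $B$ by sPPC.

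Let $zz'$ be an edge and $c'\in B_{z'}$. If $B_z=D_z$, then $c'$ has a support in $B_z$ by AC. Otherwise $B_z=E_W=\{c\}$ for some $W$, and extending $W$ to $z'$ shows that $c$ supports $c'$. So $B$ is a box. □

The condition of Proposition 3 also characterizes when plain PPC implies plain CDC, which is the setting of LCV's Proposition 13. Necessity follows from (a). For sufficiency, take a PPC-consistent CN with an allowed pair, since otherwise CDC holds vacuously. Delete all values that occur in no allowed pair. Walks of the form $xzxy$ show that the remaining network is AC, with nonempty domains because $G$ is connected. It is thus sPPC-reduced, hence sCDC-reduced, and its boxes are boxes of the original CN.

### 4.3 Results on Dual Consistency

**Lemma 7.** *If $G$ is nearly complete, then $\text{sCDC}\succeq_G\text{sDC}$. If $G=K_4^s$, then $\text{sC2SAC}\succeq_G\text{sDC}$.*

*Proof.* Consider an sCDC-reduced CN and nonadjacent variables $u,v$ that are adjacent to all others. Allow a pair on $uv$ iff it has a common support on every other variable. Such pairs extend to all third variables by definition.

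Let $(a,c)$ be allowed on an edge $uz$. Take a box with $B_u=\{a\}$ and $c\in B_z$, and a support $b\in B_v$ of $c$. On each further variable, $b$ has a support in the box, which also supports $a$. So $(a,b)$ is allowed and $(a,c)$ extends to $v$. By symmetry, every triple containing $u,v$ is path-consistent, and the new constraint is AC.

In a nearly complete graph, do this for each nonedge. Every triple contains at most one nonedge, and triangles are covered by sCPC. We obtain a PC completion.

In $K_4^s$, let $r$ subdivide $pq$ and let $x,y$ be the other vertices. Treat $pq$ as above. For $z\in\{x,y\}$, allow $(a,b)$ on $rz$ iff some box has $B_r=\{a\}$ and $b\in B_z$. By sCDC, the same description holds for $z\in\{p,q\}$.

The remaining triples that are not triangles consist of $r$ and an edge $e$ not meeting $r$. A pair involving $r$ extends to the other end of $e$ within its box. Deleting the ends of $e$ leaves a path, so by sC2SAC every pair on $e$ lies in a solution. That solution is a box, and it provides an extension to $r$. □

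**Lemma 8.** *Every obstruction carries an sC2SAC-reduced CN that is not sDC-reduced.*

*Proof.* In each case we assume a PC completion and use Lemma 6(b) to see that the values obtained are old.

*Type 1.* Take $\mathrm{Tw}(H,xy,vp)$, where $H$ is the obstruction. The pair $t$ extends to an old value of $v$. Since $x,v$ are nonadjacent, their pair extends to an old value of $w$. Since $v,w$ are nonadjacent, their pair extends to old values of $p$ and of $q$. These four values satisfy the twisted cycle $vpwq$, which is impossible.

*Type 2.* Let the two edges be $ux$ and $pq$, and the other vertices $v,w$. The graph $H$ is prime, as noted in Lemma 3. Take $\mathrm{Tw}(H,xv,pq)$. The pair $t$ extends to an old value $p=b$, and $(x{=}0,p{=}b)$ extends to an old value $u=a$. The pair $(a,b)$ extends to an old value of $w$, so $a=b$. It also extends to an old value $q=c$, so $c\ne b$. Finally $(u{=}a,q{=}c)$ extends to an old value of $w$, so $a=c$, a contradiction.

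*Type 3.* Let the added vertex $r$ be adjacent to $p,q$ in $H$. The four possible graphs $H$ are prime. In $W_4$, hence in $K_5-e$ and $K_5$, every vertex lies in a triangle whose two remaining vertices are adjacent. The same holds in $K_4^s$, except for its vertex of degree two. We may thus assume that $p$ lies in a triangle $pzz'$ disjoint from an edge $xy$, with names chosen so that $q\ne x$ and $q\ne z$.

Take $\mathrm{Tw}(H,xy,zz')$ and add $r$ as a pair variable on $pq$. The pair $t$ extends to some $r=(b,c)$. Each of $b,c$ belongs to $t$ or is compatible with both its values, so both are old. Extend $(x{=}0,r{=}(b,c))$ to a value $e$ of $z$. It is compatible with old values of $x,p,q$, so it is old.

If $z'=q$, then $b,e,c$ satisfy the twisted triangle. Otherwise, extend $(r{=}(b,c),z{=}e)$ to a value $e'$ of $z'$. It is compatible with old values of $p,q,z$, so it is old, and $b,e,e'$ satisfy the twisted triangle. Both outcomes are impossible. □

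**Proposition 5.** *$\text{sC2SAC}\succeq_G\text{sDC}$ iff every block is nearly complete, is $K_4^s$, or is in $\mathcal T$.*

*Proof.* Sufficiency follows from Lemma 7, Proposition 1(d) and Lemma 5(b).

Conversely, by Lemmas 4 and 8, $G$ has no obstruction as an induced minor. Suppose that a block has a piece $H$ other than a cycle, a $K_{2,m}$ or $K_4$. By Lemma 3, $H$ is $K_4^s$ or is nearly complete. It has at least five vertices, because the only smaller prime graphs are $K_3$, $C_4$ and $K_4$.

If $H$ is not the whole block, Lemma 2 gives an induced minor $H^+$. Keep its added vertex and five vertices of $H$, including both neighbors of the added vertex. This is an obstruction of type 3, a contradiction. □

**Proposition 6.** *$\text{sCDC}\succeq_G\text{sDC}$ iff every block is nearly complete or in $\mathcal S$.*

*Proof.* Sufficiency follows from Lemma 7, Proposition 1(c) and Lemma 5(b).

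For necessity, we first exclude $K_4^+$ and $K_4^s$. On the clique $\{x,y,p,q\}$, take the seed with the single value $0$ per variable and all pairs allowed except the one on $pq$. Pad it, with $t$ on $xy$. Since $t$ has the common supports $p=0$ and $q=0$, the padded CN is path-consistent, hence sCDC-reduced. Adding a pair variable $r$ on $pq$ gives an sCDC-reduced CN on $K_4^+$. Dropping the constraint on $pq$ gives one on $K_4^s$, since boxes remain boxes.

In a PC completion of either CN, $t$ extends to some $r=(b,c)$. Then $b$ and $c$ support both values of $t$, which no new value does. So $b=c=0$, although $(0,0)\notin D_r$. Neither CN is therefore sDC-reduced.

Now assume $\text{sCDC}\succeq_G\text{sDC}$. By (1), the condition of Proposition 5 holds. By Lemma 4, no block is $K_4^s$. By Lemmas 2 and 4, a block with a piece $K_4$ is $K_4$ itself, which is nearly complete. □

### 4.4 Results on 2-Singleton Arc Consistency

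**Proposition 7.** *The statements $\text{sDC}\succeq_G\text{sC2SAC}$ and $\text{sDC}\succeq_G\text{s2SAC}$ each hold iff $G$ has no $K_4$ minor.*

*Proof.* Sufficiency is Proposition 1(e). A $K_4$ minor is an induced minor. The 3-coloring network of $K_4$ is sDC-reduced but not sC2SAC-reduced, so Lemma 4 applies. □

**Proposition 8.** *$\text{sCDC}\succeq_G\text{sC2SAC}$ iff $G\in\mathcal S$.*

*Proof.* Sufficiency is Proposition 1(c). For necessity, Proposition 7 and (1) exclude a $K_4$ minor. Hence no piece is $K_4^s$ or a nearly complete graph other than $K_3$ and $C_4$. By Lemmas 3 and 4, it remains to separate the two consistencies on $\Theta$.

Let its paths be $vyxw$, $vpw$ and $vqw$. Give $v,p,w,q$ the domain $\{1,2,3,4\}$. Put equality on $vp$, $pw$ and $vq$, and the permutation $(1\,2)(3\,4)$ on $qw$. Let $x,y$ be Boolean, with $y=1$ iff $v=2$, and $x=1$ iff $w=4$. On $xy$, forbid only $(1,1)$. Pad this seed, with $t=(x{=}0,y{=}0)$.

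Taking $\{1,2\}$ on the cycle $vpwq$ gives a box with $B_x=\{0\}$ and $B_y=\{0,1\}$. Taking $\{3,4\}$ gives one with $B_y=\{0\}$ and $B_x=\{0,1\}$. So the CN is sCDC-reduced.

A box fixing $t$ has only old values, by Lemma 6(a). Its sets $B_v$ and $B_w$ are equal and invariant under the permutation, so they contain $2$ or $4$. This forces $1\in B_y$ or $1\in B_x$, a contradiction. □

**Proposition 9.** *$\text{sC2SAC}\succeq_G\text{s2SAC}$ iff every block is complete or in $\mathcal T$.*

*Proof.* On a complete block, a CN is its own completion. Proposition 1(d) and Lemma 5(b) then give sufficiency.

Conversely, the condition of Proposition 5 holds. A nearly complete block that is neither complete nor in $\mathcal T$ has at least five vertices, and contains $W_4$ or $K_5-e$ as an induced subgraph. So it suffices to separate the two consistencies on $H\in\{K_4^s,W_4,K_5-e\}$.

The vertices of each such $H$ split into an edge $xy$ and a triangle containing a vertex $v$ not adjacent to $x$. Take $\mathrm{Tw}(H,xy,g)$ with $g$ in this triangle, and suppose that a completion is sC2SAC-reduced. It is a PC completion, so $t$ extends to an old value $v=c$. Some box has $B_x=\{0\}$ and $B_v=\{c\}$. No $s_\tau$ has old values on both $x$ and $v$, so this box has only old values by Lemma 6(a). Its values on the other two vertices of the triangle are determined by $c$ and support each other. They satisfy the twisted triangle, a contradiction. □

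**Proposition 10.** *$\text{s2SAC}\succeq_G\mathrm{Min}$ iff $G$ has no $W_4$ minor.*

*Proof.* Sufficiency is Proposition 1(f). A $W_4$ minor gives a five-vertex induced minor $H$ containing $W_4$. Split its vertices into an edge $xy$ and a triangle, and choose $g$ in the triangle. Let $P$ be the restriction of $\mathrm{Tw}(K_5,xy,g)$ to the edges of $H$. It has an sC2SAC-reduced completion, so it is s2SAC-reduced.

Since $H$ is 3-connected, the paths in the proof of Lemma 6(a) can be chosen in $H$. A solution of $P$ with a new value is therefore some $s_\tau$, and does not contain $t$. No solution has only old values, because of the twisted triangle. So $P$ is not minimal, and Lemma 4 applies. □

### 4.5 Summary

**Theorem 1.** *For binary CNs on a connected graph $G$, the comparison $\psi\succeq_G\phi$ holds exactly under the following conditions.*

| $\psi$ | $\phi$ | Condition on $G$ |
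|---|---|---|
| sCPC | sPPC | triangulated |
| sPPC | sCDC | every block is complete or in $\mathcal R$ |
| sCDC | sDC (= sPC) | every block is nearly complete or in $\mathcal S$ |
| sCDC | sC2SAC | $G\in\mathcal S$ |
| sC2SAC | sDC | every block is nearly complete, $K_4^s$, or in $\mathcal T$ |
| sC2SAC | s2SAC | every block is complete or in $\mathcal T$ |
| sDC | sC2SAC or s2SAC | no $K_4$ minor |
| s2SAC | Min | no $W_4$ minor |

*Every other comparison between the seven filterings either holds always by (1), or holds iff the conditions for all steps of a chain in (1) from $\psi$ up to $\phi$ hold. Whenever a comparison fails, it fails on an induced minor with at most six vertices, and on a CN on $G$ with at most 30 values per domain.*

*Proof.* The table collects Propositions 2, 3 and 5–10. It covers every step of (1) and both directions of its only incomparable pair. The two ends of a chain have the same reduced networks iff all consecutive members do, which gives the remaining comparisons.

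All our separating networks have at most six variables and are transferred by Lemma 4. A twisted seed has at most two values per domain and at most 28 allowed pairs other than $t$. The seed on $\Theta$ has at most four values per domain and 26 such pairs. Padding adds at most one value per domain for each such pair. A pair variable on a padded network has at most one value per solution $s_\tau$. The other examples are smaller. □

**Corollary 1.** *Each of the six conditions of Proposition 1 is also necessary.*

*Proof.* Use Propositions 10, 7 and 8 for (f), (e) and (c), respectively. For (d), use Proposition 9 and the absence of a $W_4$ minor. For (b), use Proposition 3 and the absence of a $K_4$ minor. For (a), add Proposition 2. □

**Corollary 2.** *$\text{sPPC}\succeq_G\text{sPC}$ iff $\text{sPPC}\succeq_G\text{sCDC}$. For triangulated $G$, this holds iff every block is complete or is glued from triangles along edges.*

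*Proof.* The second condition of the table implies the third, and the only triangulated cycle is the triangle. □

Corollary 2 identifies the graphs on which Bliek and Sam-Haroud's comparison of PPC with PC remains valid without any convexity assumption.

## 5. Conclusion

For binary networks with arbitrary relations, we have determined the relative pruning power of the strong second-order consistencies on each connected constraint graph. The equivalence of CDC and PC on existing constraints extends beyond complete graphs, precisely to the graphs whose blocks are nearly complete or in $\mathcal S$. The advantage of CDC over PPC is widespread: it occurs on every 3-connected graph that is not complete, already with three values per domain.

Two extensions remain open. We have found the smallest separating domain size for PPC and CDC, but the general bound of 30 is not optimized. We have also left aside non-binary networks, where the order of the consistencies changes and a classification would have to concern hypergraphs.
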